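# A convexity view of sentence embeddings, bag of n-grams, and LSTMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A low-memory LSTM with random Gaussian word vectors can match, up to a small error, any linear classifier over Bag-of-$n$-Gram (BonG) vectors. Existing arguments for this theorem establish a restricted isometry property and then analyze the form of a trained classifier.

Here both steps are replaced by one inequality about convex functions. It follows by a short induction from the fact that the maximum and minimum of two numbers add up to their sum. Two Gaussian integrals and Markov's inequality finish the proof.

The argument covers unigrams and bigrams with $\mathcal O(d)$ memory. It shows that one draw of the word vectors approximates the score of every linear classifier on every sentence.

## 1 Introduction

A sentence embedding is computed before one knows which task it will be used for. It is therefore natural to ask whether one short vector can replace the BonG vector for all linear classification tasks at once. The main theorem of (Anonymous 2017)[1] answers yes. For sentences of $k$ words from a vocabulary of size $V$, it uses Gaussian word vectors of dimension $d=\mathcal O(k\log\frac Vk)$ and an LSTM with $\mathcal O(d)$ memory.

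The argument there rests on compressed sensing. Written out, it needs concentration of the embedded norm and a covering argument to get the restricted isometry property (RIP). It then passes from norms to inner products, expresses the trained classifier as a combination of training points, and extends the inner product bound to such combinations.

This paper gives a direct proof that uses none of these steps. Each coordinate of the embedding is a random linear function of the BonG vector. We show that every classifier is close to a combination of these functions with bounded coefficients.

The theorem is stated in Section 2, and **Sections 4.1 and 4.2 contain its entire proof**. Sections 4.3 and 4.4 add consequences for trained classifiers and longer $n$-grams.

## 2 The embeddings

Fix a set $\mathcal T$ of sentences with at most $k$ words each, possibly all such sentences. Let $N$ be the number of distinct unigrams and bigrams occurring in $\mathcal T$. The BonG vector of a sentence $T=(w_1,w_2,\dots)$ is $x(T)=(x_1,x_2)$, where $x_1\in\mathbb R^V$ counts unigrams and $x_2\in\mathbb R^{V\times V}$ counts ordered bigrams. The counts may carry any fixed unigram and bigram weights, provided the same weights are used in the sums below. Norms are Euclidean (Frobenius for matrices), and $R=\max_{T\in\mathcal T}\|x(T)\|$.

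We use the dimension-reduced embedding of [1]. Independently draw word vectors $v_w\sim\mathcal N(0,I_d/d)$ and $d$ uniform coordinate pairs $(i_s,j_s)\in\{1,\dots,d\}^2$. The embedding is $\phi(T)=(\phi_1,\phi_2)\in\mathbb R^{2d}$, where

$$\phi_1=\sum_t v_{w_t},\qquad \phi_2(s)=\sqrt d\,\sum_t v_{w_t}(i_s)\,v_{w_{t+1}}(j_s).$$

The factor $\sqrt d$ only puts the two halves on the same scale. The simple LSTM of [1] computes $\phi$ in one pass by storing the two running sums and the previous word vector, which is $3d$ numbers. Keeping more entries of the outer product cannot hurt, since a classifier may ignore them.

A task consists of a distribution $D$ of labeled sentences $(T,y)$ with $T\in\mathcal T$, together with a loss $l(\text{score},y)$. We write $L_D(\theta)=\mathbb E\,l(\langle\theta,x(T)\rangle,y)$ for a BonG classifier and $L^\phi_D(u)=\mathbb E\,l(\langle u,\phi(T)\rangle,y)$ for a classifier on the embedding.

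**Theorem 2.1** (One low-memory LSTM matches every BonG classifier)**.** *Let $\epsilon,\delta\in(0,1)$ and*

$$d\ \ge\ \frac{512}{\epsilon^2}\left(k\log\frac{e(N+k)}{k}+\log\frac6\delta\right).$$

*With probability at least $1-\delta$ over the embedding, for every $\theta$ there is a $u$ with $\|u\|\le6\|\theta\|$ and*

$$\big|\langle u,\phi(T)\rangle-\langle\theta,x(T)\rangle\big|\le\epsilon\,\|\theta\|\,\|x(T)\|\qquad\text{for all }T\in\mathcal T.\tag{1}$$

*In particular, for every task whose loss is $C$-Lipschitz in the score,*

$$L^\phi_D(u)\le L_D(\theta)+\epsilon\,CR\,\|\theta\|.\tag{2}$$

This is Theorem 2.1 of [1] with its parameters made explicit. Two of them deserve comment.

**The error.** The statement in [1] suppresses $\epsilon$, which enters its proof through Theorem 4.1 there. Some error is unavoidable. BonG classifiers realize every labeling of the $V$ one-word sentences, and linear classifiers in $\mathbb R^d$ cannot once $V>d+1$.

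**The dimension.** For fixed $\epsilon,\delta$ and $k\le V/2$, the bound is $\mathcal O(k\log\frac Vk)$ when $N=\mathcal O(V)$, the setting described in [1]. Even if all $V^2$ bigrams occur, it has this order whenever $k\le V^{0.99}$.

## 3 Related Work

The proof in [1] combines the RIP of Gaussian matrices, for which see (Baraniuk et al. 2008)[4], with the compressed learning theorem of Calderbank et al. (2009)[5]. The published successor (Arora et al. 2018)[2] uses $\pm1$ word vectors and the RIP of bounded orthonormal systems. Kasiviswanathan and Rudelson (2019)[9] extend this to linearly transformed embeddings. McVay et al. (2022)[12] derive linear separability from preservation of inner products.

For a single classifier fixed before the draw, the unigram case has a short Johnson–Lindenstrauss argument, as in (Balcan et al. 2006)[3]. That argument does not give one embedding for all classifiers, which both RIP and Theorem 2.1 do.

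The formal analysis in [1] is written for unigrams, and RIP does not carry over to the sampled Gaussian bigrams at the same dimension. To see this, allow all bigrams, fix $k\ge2$, and let $V\to\infty$ with $d=\Theta(\log V)$. For a sampled pair $(i,j)$, choose the words with the largest $i$th and $j$th coordinates. With high probability their bigram has an embedding entry of order $\log V/\sqrt d\to\infty$. Our proof needs no upper bound on the embedded norm, so this does not affect it. That sparse recovery can survive such failures of RIP is known (Lecué and Mendelson 2017)[10].

Mathematically, the closest work concerns widths of convex bodies. For unigrams, (1) is a width estimate of the kind proved by Kashin (1977)[8] and Garnaev and Gluskin (1984)[7]. It is dual to the low $M^*$ estimate of Milman and of Pajor and Tomczak-Jaegermann. Vershynin (2014)[14, Section 5], following work with Plan, proves that estimate from the symmetrization and contraction principles. Chen et al. (2023)[6] use duality to obtain uniform approximation by random features.

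Lemma 4.1 below can be read as a dual form of symmetrization and contraction. Treating one vector at a time is borrowed from the usual proof of contraction (Ledoux and Talagrand 1991)[11]. Our contribution is the direct proof of the lemma, which invokes neither principle nor a minimax theorem, and its application to Theorem 2.1.

**Convexity recap.** We use three elementary facts in finite dimensions.

- A maximum of convex functions is convex.
- Minimizing a jointly convex function over one argument, ranging in a compact convex set, leaves a convex function of the other.
- A finite convex function $F$ has a subgradient at each point $p$, that is, a vector $z$ with $F(r)\ge F(p)+\langle r-p,z\rangle$ for all $r$.

## 4 Provable guarantees from convexity

### 4.1 Connecting classifiers and random vectors

We want to approximate $\theta$ by $\frac1m\sum_j\alpha_ja_j$, where the $a_j$ are random and $|\alpha_j|\le1$. The following lemma compares the error for the *worst* $\theta$ with a plain sum of independent vectors.

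**Lemma 4.1** (Convex comparison)**.** *Let $a$ be a random vector with the same law as $-a$, and suppose $\mathbb E|\langle a,z\rangle|\ge\rho\|z\|$ for all $z$. Let $a_1,\dots,a_m$ be independent copies of $a$. For every convex function $\Phi$ with values in $[0,\infty)$,*

$$\mathbb E\,\max_{\|\theta\|\le\rho}\ \min_{\alpha\in[-1,1]^m}\Phi\Big(m\theta-\sum_{j=1}^m\alpha_ja_j\Big)\ \le\ \mathbb E\,\Phi\Big(2\sum_{j=1}^ma_j\Big).\tag{3}$$

*Proof.* We induct on $m$, for all $\Phi$ at once. For $m=0$ both sides equal $\Phi(0)$. For $m\ge1$, let $G$ be the quantity under the left expectation. Fix $a_1,\dots,a_{m-1}$, write $\mathbb E_m$ for expectation over $a_m$, and define the convex function

$$F(r)=\max_{\|\theta\|\le\rho}\ \min_{\alpha\in[-1,1]^{m-1}}\Phi\Big(r+(m-1)\theta-\sum_{j<m}\alpha_ja_j\Big).$$

In $G$, restrict $\alpha_m$ to $\pm1$ and split $m\theta=\theta+(m-1)\theta$. Then use convexity of $F$ at the midpoint of $2\theta$ and $\pm2a_m$:

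$$G\le\max_{\|\theta\|\le\rho}\min_\pm F(\theta\pm a_m)\le\tfrac12\max_{\|\theta\|\le\rho}F(2\theta)+\tfrac12\min_\pm F(\pm2a_m).$$

If $\|\theta\|\le\rho$ and $z$ is a subgradient of $F$ at $2\theta$, then

$$\mathbb E_m\max_\pm F(\pm2a_m)\ge F(2\theta)+2\,\mathbb E_m|\langle a_m,z\rangle|-2\langle\theta,z\rangle\ge F(2\theta).$$

Combining the two displays and using the symmetry of $a_m$,

$$\mathbb E_mG\le\tfrac12\,\mathbb E_m\Big[\max_\pm F(\pm2a_m)+\min_\pm F(\pm2a_m)\Big]=\mathbb E_mF(2a_m).$$

Thus $\mathbb EG\le\mathbb EF(2a_m)$. Now condition on $a_m$ instead and apply the induction hypothesis to $r\mapsto\Phi(2a_m+r)$. This gives (3). □

For our embedding, $a$ is a Gaussian vector or an outer product of two. Both are symmetric.

**Lemma 4.2** (Two Gaussian integrals)**.** *Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^V$, and let $a=g$ or $a=gh^T$. Then $\mathbb E|\langle a,z\rangle|\ge\frac12\|z\|$ for all $z$, and $\mathbb Ee^{\langle a,z\rangle}\le e^{\|z\|^2}$ when $\|z\|^2\le\frac12$.*

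*Proof.* For $a=g$ the two expectations are $\sqrt{2/\pi}\,\|z\|$ and $e^{\|z\|^2/2}$.

For $a=gh^T$, rotation invariance gives $\langle a,z\rangle$ the law of $\sum_i\sigma_ig_ih_i$, where the $\sigma_i$ are the singular values of $z$. Integrating first over $g$,

$$\mathbb E|\langle a,z\rangle|=\sqrt{\tfrac2\pi}\;\mathbb E\big\|(\sigma_i|h_i|)_i\big\|\ge\tfrac2\pi\|z\|,\qquad \mathbb Ee^{\langle a,z\rangle}=\prod_i(1-\sigma_i^2)^{-1/2}\le e^{\|z\|^2}.$$

The first inequality is Jensen's. The second uses $1-s\ge e^{-2s}$ on $[0,\frac12]$. □

### 4.2 Proving Theorem 2.1

*Proof.* Let $g_i=(\sqrt d\,v_w(i))_w\in\mathbb R^V$. These are independent standard Gaussian vectors, and

$$\phi_1(i)=\langle g_i,x_1\rangle/\sqrt d,\qquad\phi_2(s)=\langle g_{i_s}g_{j_s}^T,x_2\rangle/\sqrt d.$$

**Independent coordinates.** Put $m=\lceil d/8\rceil$. Scan the sampled pairs, keeping a pair if its two indices are distinct and appear in no pair kept earlier. Until $m$ pairs are kept, fewer than $d/4$ indices are in use, so the next pair is kept with conditional probability at least $\frac34(\frac34-\frac1d)\ge\frac12$. By Hoeffding's inequality, we fail to keep $m$ pairs with probability at most

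$$\Pr[\mathrm{Bin}(d,\tfrac12)<d/8]\le e^{-d/4}\le\delta/3.$$

Fix a successful draw of the pairs. For each $n\in\{1,2\}$, some $m$ coordinates of $\phi_n$ now have the form $\langle a_j,x_n\rangle/\sqrt d$, where $a_1,\dots,a_m$ are independent copies of an $a$ from Lemma 4.2.

**Approximation.** Fix $n$, and let $X$ be the set of unit vectors $x_n(T)/\|x_n(T)\|$ over $T\in\mathcal T$ with $x_n(T)\ne0$. We may assume $X$ is nonempty, since otherwise $u_n=0$ serves below. Each $x_n(T)$ is determined by a multiset of at most $k$ items of $N$ types. Hence $|X|\le\binom{N+k}k\le(e(N+k)/k)^k$, and the hypothesis on $d$ gives $\log(6|X|/\delta)\le\epsilon^2m/64$.

Take $\eta=\epsilon/16$ and the usual exponential potential

$$\Phi(r)=\sum_{\xi\in X}\cosh\big(\eta\langle r,\xi\rangle\big).$$

By independence and Lemma 4.2, the right side of (3) is at most $|X|e^{4\eta^2m}$. Apply Lemma 4.1 with $\rho=\frac12$, and then Markov's inequality. With probability at least $1-\delta/3$, every $\theta_n$ with $\|\theta_n\|\le\frac12$ has an $\alpha\in[-1,1]^m$ such that

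$$\Phi\Big(m\theta_n-\sum_j\alpha_ja_j\Big)\le\frac{3|X|}\delta\,e^{4\eta^2m}.$$

Since $\cosh s\ge\frac12e^{|s|}$, taking logarithms gives, for all $\xi\in X$,

$$\Big|\Big\langle\theta_n-\frac1m\sum_j\alpha_ja_j,\ \xi\Big\rangle\Big|\le4\eta+\frac{\log(6|X|/\delta)}{\eta m}\le\frac\epsilon2.\tag{4}$$

**The classifier.** With probability at least $1-\delta$, the pairs are successful and (4) is available for both $n$. Let $\theta=(\theta_1,\theta_2)$ be arbitrary. If $\theta_n=0$, set $u_n=0$. Otherwise apply (4) to $\theta_n/(2\|\theta_n\|)$. Give $u_n$ the entry $2\|\theta_n\|\alpha_j\sqrt d/m$ on the $j$th chosen coordinate, and zero on the coordinates not chosen. Then

$$|\langle u_n,\phi_n\rangle-\langle\theta_n,x_n\rangle|\le\epsilon\|\theta_n\|\|x_n\|,\qquad\|u_n\|^2\le\frac{4d}m\|\theta_n\|^2\le32\|\theta_n\|^2.$$

Summing over $n$ and using Cauchy–Schwarz gives (1) and $\|u\|\le6\|\theta\|$. The Lipschitz condition turns (1) into (2). □

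### 4.3 Using trained classifiers

Because (1) compares scores, it applies to more than Lipschitz losses. In least-squares regression, the root mean squared error grows by at most $\epsilon R\|\theta\|$. In classification, $u$ and $\theta$ predict exactly the same label whenever $|\langle\theta,x(T)\rangle|>\epsilon\|\theta\|\|x(T)\|$.

The benchmark in [1] is the minimizer $\hat\theta$ of $\frac12\|\theta\|^2$ plus the average of a $C$-Lipschitz loss on a training set. Comparison with $\theta=0$ gives $\frac12\|\hat\theta\|^2\le CR\|\hat\theta\|$, so (2) becomes

$$L^\phi_D(u)\le L_D(\hat\theta)+2C^2R^2\epsilon.$$

For hinge and logistic loss, where $C=1$, this is the $\mathcal O(CR^2\epsilon)$ error of [1]. For general $C$ it takes that form once the objective is divided by $C$, as in [5]. The regularizer can also be included on both sides by letting the LSTM output $6\phi$, since $\|u/6\|\le\|\hat\theta\|$.

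One can also train directly on the embedding. Suppose a nonnegative loss is convex and $B$-Lipschitz in $u$, and $\hat u$ minimizes $\lambda\|u\|^2$ plus its average on $M$ independent examples. By [13, Corollary 13.8], the expected risk of $\hat u$ exceeds that of any fixed $u$ by at most $\lambda\|u\|^2+2B^2/(\lambda M)$. For an embedding satisfying Theorem 2.1 we may take $B=C\max_{T\in\mathcal T}\|\phi(T)\|$, which gives

$$\mathbb E\,L^\phi_D(\hat u)\le L_D(\theta)+\epsilon CR\|\theta\|+36\lambda\|\theta\|^2+\frac{2B^2}{\lambda M}.$$

With $\lambda=M^{-1/2}$, the last two terms vanish as $M$ grows.

### 4.4 Using longer $n$-grams

The LSTM in the theorem of [1] stops at bigrams, but Lemma 4.1 applies to any order. Fix a maximum order $q$, and let $x$, $N$ and $R$ now account for all $n$-grams with $n\le q$.

Form $m=\lfloor d/q\rfloor$ disjoint blocks of $q$ coordinates. For each $n$ and each block, keep the entry of $\sum_tv_{w_t}\otimes\cdots\otimes v_{w_{t+n-1}}$ indexed by the first $n$ coordinates of the block. This takes $\mathcal O(qd)$ memory. After rescaling, the entries of order $n$ are $\langle a_j,x_n\rangle/\sqrt m$, where the $a_j$ are independent copies of $g_1\otimes\cdots\otimes g_n$.

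**Theorem 4.3** (All orders)**.** *There is a constant $K$, depending only on $q$, such that each of the following holds with probability at least $1-\delta$.*

*(a) Fix a distribution $P$ on $\mathcal T$ and let $d\ge K\epsilon^{-2}\log(2/\delta)$. For every $\theta$ there is a $u$ with $\|u\|\le K\|\theta\|$ and*

$$\mathbb E_{T\sim P}\big(\langle u,\phi(T)\rangle-\langle\theta,x(T)\rangle\big)^2\le\epsilon^2R^2\|\theta\|^2.$$

*Hence (2) holds for all Lipschitz tasks whose sentences have distribution $P$.*

*(b) Replace each coordinate of each word vector by its sign, and let $d\ge K\epsilon^{-2}k\log(2N/\delta)$. For every $\theta$ there is a $u$ with $\|u\|\le K\|\theta\|$ satisfying (1) and (2).*

*Proof.* We first check that Lemma 4.1 applies with $\rho=2^{-n}$. For a Gaussian or sign vector $g$, the variable $Y=\langle g,z\rangle$ has $\mathbb EY^2=\|z\|^2$ and $\mathbb EY^4\le3\|z\|^4$. Hölder's inequality gives $\mathbb E|Y|\ge\|z\|/\sqrt3\ge\|z\|/2$. For $a=g\otimes b$ and a tensor $z$ with slices $z_w$, Jensen's inequality and induction then give

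$$\mathbb E|\langle a,z\rangle|\ge\tfrac12\,\mathbb E\big\|(|\langle b,z_w\rangle|)_w\big\|\ge\tfrac12\big\|(\mathbb E|\langle b,z_w\rangle|)_w\big\|\ge2^{-n}\|z\|.$$

We treat each order with failure probability $\delta/q$ and combine the orders by Cauchy–Schwarz as before.

(a) Apply Lemma 4.1 to a group of $m_0=\lceil8\cdot4^q/\epsilon^2\rceil$ coordinates, with $\Phi(r)=\mathbb E_P\langle r,x_n\rangle^2$. Since $a$ has mean zero and identity covariance, the right side of (3) equals $4m_0\mathbb E_P\|x_n\|^2$. By Markov's inequality and rescaling, with probability at least $\frac12$ every $\theta_n$ has coefficients $|\alpha_j|\le2^n\|\theta_n\|$ with

$$\mathbb E_P\Big\langle\theta_n-\frac1{m_0}\sum_j\alpha_ja_j,\ x_n\Big\rangle^2\le\epsilon^2\|\theta_n\|^2\,\mathbb E_P\|x_n\|^2.$$

There are $J=\lfloor m/m_0\rfloor$ disjoint groups. By Hoeffding's inequality, at least $J/4$ of them succeed except with probability $e^{-J/8}\le\delta/q$. Average the approximations from the successful groups. Convexity preserves the error bound. These groups contain at least $m/8$ coordinates, so the resulting classifier has $\|u_n\|^2\le8\cdot4^n\|\theta_n\|^2$.

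(b) Let $X$ consist of the at most $N$ standard basis tensors of the occurring $n$-grams. For $\xi\in X$, the variable $\langle a,\xi\rangle$ is a uniform sign, so $\mathbb Ee^{2\eta\langle a,\xi\rangle}=\cosh2\eta\le e^{4\eta^2}$. Repeat the derivation of (4) with radius $2^{-n}$, with $2^{1-n}\epsilon/\sqrt k$ in place of $\epsilon$, and with $\delta/q$ in place of $\delta/3$. After rescaling, we get $|\alpha_j|\le2^n\|\theta_n\|$ and error at most $\epsilon\|\theta_n\|/\sqrt k$ on each occurring $n$-gram. Since $x_n$ is $k$-sparse, $\|x_n\|_1\le\sqrt k\|x_n\|$, and (1) follows. The classifier $u_n=\alpha/\sqrt m$ has norm at most $2^n\|\theta_n\|$. □

For unmodified Gaussian vectors and $q\ge3$ we claim only (a), not the sentence-by-sentence bound (1).

## 5 Conclusion

The power of this LSTM embedding comes from two properties of its coordinates. Their linear forms have a mean absolute value bounded below, and their sums have small exponential moments. Lemma 4.1 converts these properties directly into an approximation of every linear classifier. The proof uses sparsity only to count sentences, and it never needs to know how the classifier was trained.
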